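# Nearly Tight Bounds for Oblivious Propagation of Mixed-Integer Difference Constraints

Claude

*Autonomous unpublished manuscript*

Leiserson and Saxe showed how to solve $m$ inequalities $x_j-x_i\le a_{ij}$ in $n$ unknowns, $k$ of which must be integers. They conjectured that the $O(mn)$ time of the Bellman–Ford algorithm cannot be attained on sparse instances. We prove this conjecture for *oblivious programs*, which add and round bounds on differences in an order chosen without seeing the $a_{ij}$. For $k\ge(mn)^{1/3}$, the worst-case length of an optimal randomized program is $k(mn)^{2/3}$ up to polylogarithmic factors. On sparse instances the exponent of $n$ is therefore $7/3$, although $O(n^2)$ steps suffice when the unknowns are all real or all integers. Oblivious programs that relax only the given inequalities need $\Theta(kmn)$ steps for $k\ge2$. The lower bounds use no complexity assumption.

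## 1. Introduction

The Bellman–Ford algorithm solves a system of difference constraints by a sequence of $O(mn)$ relaxations that can be written down before the constants are known. This works whether the unknowns are all real or all integers. We ask how long such a sequence must be when both kinds occur, as in the following problem of Leiserson and Saxe [9].

**PROBLEM MI.** *Given a directed graph $(V,E)$, a set $V_I\subseteq V$, and real edge weights $a_{ij}$, find $x\in\mathbf R^V$ with $x_j-x_i\le a_{ij}$ for $(i,j)\in E$ and $x_i\in\mathbf Z$ for $i\in V_I$, or report that there is none.*

The vertices in $V_I$ are *integer* and the others are *real*. We call $(V,V_I,E)$ the *skeleton* of the instance. The letters $n,m,k$ denote upper bounds on $|V|,|E|,|V_I|$, with $n\le m\le n^2$.

Four algorithms for this problem appear in [9]. Algorithms R and M relax edges in a fixed order and take $O(kmn)$ time. Algorithm U derives new constraints between pairs of vertices. Its Floyd–Warshall implementation also follows a fixed order, and takes $O(n^3)$ time. Algorithm T orders its relaxations with a priority queue and takes $O(mn+kn\lg n)$ time. Leiserson and Saxe conjectured that $O(mn)$ is out of reach for sparse graphs.

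Section 2 defines a class of *oblivious programs* that includes Bellman–Ford and the three fixed-order algorithms. Those that only relax edges of $E$ are *relaxation programs*. We obtain three results.

* For $2\le k\le n$, relaxation programs need $\Omega(kmn)$ steps on some skeletons. Algorithm M is thus optimal in its class at every density (Theorem 2).
* For $(mn)^{1/3}\le k\le n$, oblivious programs need $\Omega(k(mn)^{2/3}/\lg^9n)$ steps on some skeletons (Theorem 8).
* Every skeleton has a randomized oblivious program of $O(mn\lg n+k(mn\lg n)^{2/3})$ steps (Theorem 9).

Both lower bounds allow randomization. Up to polylogarithmic factors, then, randomized oblivious programs match Bellman–Ford on sparse graphs exactly as long as there are at most $n^{2/3}$ integer unknowns. We do not prove the conjecture for unrestricted algorithms. Algorithm T beats our lower bounds, which shows that its data-dependent order is worth a polynomial factor.

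The closest earlier work is Eppstein's study of nonadaptive relaxation for ordinary shortest paths [3]. He proved lower bounds of $\Omega(mn/\lg n)$ in general and $\Omega(mn)$ for $m\ge n^{1+\Omega(1)}$. We borrow his idea of hiding a path in a fixed graph. Hu and Kozma [8] sharpened the constant for complete graphs, Atalig et al. [1] allowed certain adaptive tests, and Frisk et al. [5] studied edge schedules for fixpoint computations over semirings. Our main bound also covers programs that derive new constraints between arbitrary pairs. Such triple operations are classical for all-pairs shortest paths [10]. Together with rounding, they are the inference rules that Pitchanathan et al. [11] use for difference constraints with congruences. Outside these models, the pure problem now has a randomized almost-linear algorithm [6].

Section 2 also builds the instances used in both lower bounds. Section 3 treats relaxation programs. Section 4 describes the progress that one general step can make, and Section 5 derives the main bound from this description. Section 6 gives the nearly matching program, and Section 7 discusses its derandomization.

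## 2. Oblivious Programs and Chain Instances

Add to $V$ an *origin* $0$, regarded as an integer vertex with $x_0=0$. A program keeps a table whose entry $D[i,j]$ is an upper bound on $x_j-x_i$. Initially $D[i,j]=a_{ij}$ on edges, rounded down if both ends are integer. The diagonal entries and the *initial bounds* $D[0,j]$ are $0$, and all other entries are $\infty$. (We assume that $E$ has no loops.) The *step* $(i,u,j)$ is

```
S1. D[i,j] ← min(D[i,j], D[i,u] + D[u,j]);
S2. if i and j are both integer then D[i,j] ← ⌊D[i,j]⌋;
```

We call $i$ and $j$ the *ends* of the step. An *oblivious program* is a sequence of steps that may depend arbitrarily on the skeleton, but not on the weights. A *relaxation program* uses only steps $(0,i,j)$ with $(i,j)\in E$.

A program *solves* a satisfiable instance if the final values $x_j=D[0,j]$ form a solution. A last test of the constraints then separates satisfiable from unsatisfiable instances, as in [9]. A *randomized program* of length $S$ is a distribution on programs of at most $S$ steps that solves each satisfiable instance on the skeleton with probability at least $1/2$.

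A vector $x$ *obeys* $D[i,j]$ if $x_j-x_i\le D[i,j]$, and *violates* it otherwise. Steps are *sound*: a vector that is integral on the integer vertices and obeys the three entries on the right of S1 also obeys the new entry. In particular, any solution within the initial bounds obeys the whole table at all times.

Our instances make the integer vertices fall one after another, with each fall transmitted along the same path. Suppose that the skeleton contains

* a simple path $W=(w_0,\dots,w_h)$ of real vertices,
* a tree $A$ directed from the integer vertices of $V$, as leaves, to the root $w_0$, and
* a tree $B$ directed from the root $w_h$ to the same leaves,

and that these share no real vertices except the roots. Fix an ordering $z_1,\dots,z_k$ of $V_I$. For $1\le b<k$, *link $b$* is the path from $z_b$ through $A$, $W$ and $B$ to $z_{b+1}$. Link $0$ is the pair $(0,z_1)$. The links in order form the *tour* $v_0=0,v_1=z_1,\dots,v_M=z_k$.

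Let $\varepsilon=1/(4k)$. For $b\ge1$, give the first edge of link $b$ weight $-b\varepsilon$, its last edge weight $1+(b-1)\varepsilon$, and its other edges weight $0$. Edges off the tour have weight $2$. Similar graded offsets occur in reductions to incremental shortest paths [12].

We take the initial bounds to be $x_{z_1}\le0$ and $x_v\le1$ for all other $v\in V$. Subtracting $1$ from the latter variables restores the standard bounds. This substitution changes each table entry by a fixed integer and commutes with every step, so nothing is lost. We call the result a *chain instance*.

To measure progress we use vectors that violate at most one constraint each, like the critical assignments of Haken [7]. For $0\le t\le M$, define $x^t$ as follows.

* An integer vertex has value $0$ if it occurs among $v_0,\dots,v_t$, and value $1$ otherwise.
* A real vertex of $A$ or $W$ has value $-b\varepsilon$, where link $b$ contains its last occurrence among $v_0,\dots,v_t$. Take $b=0$ if there is none.
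* A real vertex of $B$ has value $-(b-1)\varepsilon$, where link $b$ contains its first occurrence among $v_{t+1},\dots,v_M$. Take $b=k$ if there is none.
* Every other vertex has value $0$.

The two rules for $w_h$ agree. All real vertices have values in $[-1/4,0]$, and $x^t$ is obtained from $x^{t-1}$ by lowering the coordinate $v_t$ alone.

**LEMMA 1.** *In a chain instance:*

1. *For $t<M$, the vector $x^t$ satisfies all edge constraints and initial bounds, except possibly the one for $(v_t,v_{t+1})$. The vector $x^M$ satisfies them all.*
2. *If $v_t$ or $v_{t+1}$ is integer, then $x^t$ always obeys every entry $D[i,j]$ with $i$ and $j$ real.*
3. *A program that solves the instance ends with $D[0,z_k]\le0$.*

*Proof.* The initial bounds and the edges of weight $2$ are immediate. The first edge of link $b$ is satisfied while $z_b$ has value $1$, and again once its head has been visited in link $b$. The last edge of link $b$ is satisfied until its tail is visited in that link, and again once $z_{b+1}$ has value $0$.

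Let $(u,v)$ be a tour edge between real vertices. In $A$ or $W$, each occurrence of $u$ is followed immediately by $v$, so $x^t_v\le x^t_u$ unless $v_t=u$. In $B$, each occurrence of $v$ is preceded immediately by $u$, so $x^t_v\le x^t_u$ unless $v_{t+1}=v$. This proves part 1.

In part 2, $x^t$ satisfies every edge between real vertices. Subtract $1/2$ from its real coordinates and set its integer coordinates to $0$. The real coordinates now lie in $[-3/4,-1/2]$, so the new vector is a solution within the initial bounds. It therefore obeys the whole table, and its differences between real vertices are those of $x^t$.

Finally, link $b\ge1$ has weight $1-\varepsilon$, so every solution has $x_{z_{b+1}}\le x_{z_b}$. Since $D[0,z_1]\le0$, part 3 follows. □

## 3. A Lower Bound for Relaxation Programs

A relaxation program that solves a chain instance must contain the edges of $v_1,\dots,v_M$ as a subsequence. To see this, suppose that the longest prefix matched so far ends at $v_t$. We claim that $D[0,\cdot]\ge x^t$. This holds initially, with $t=1$. By Lemma 1, relaxing any edge other than $(v_t,v_{t+1})$ preserves it, and relaxing that edge leaves $D[0,\cdot]\ge x^{t+1}$. Hence $D[0,z_k]=1$ as long as $t<M$.

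It therefore suffices to find a path $W$ all of whose occurrences in the program are spread over $\Omega(mn)$ steps. As the *core* of the skeleton take a $d$-regular graph on $N$ vertices, with $d\ge64$ and $4\mid N$, whose nontrivial eigenvalues have absolute value at most $\lambda=10^{-4}d$. For fixed even degree $d_0$, Friedman's theorem [4] gives graphs of every large order with nontrivial eigenvalues at most $2\sqrt{d_0-1}+1$ in absolute value. Replacing each vertex by equally many copies preserves $\lambda/d$. We can thus have $N=\Theta(n)$ and $dN=\Theta(m)$, with constants as small as we like.

Direct each core edge both ways. Add real vertices $w_0$ and $w_h$, with edges from every integer vertex to $w_0$, from $w_0$ to every core vertex, from every core vertex to $w_h$, and from $w_h$ to every integer vertex. Using $k'=\max(2,\lfloor k/4\rfloor)$ integer vertices keeps the skeleton within the size bounds. Let the interior of $W$ be a uniformly random simple core path with $\ell=N/2$ edges.

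There are at least $\frac12(d/64)^\ell$ such paths. Indeed, the expander mixing lemma gives at least $dN/32$ edges from any set of $N/4$ vertices to any disjoint set of that size. Keep each directed edge with probability $64/d$. With probability at least $1-4^Ne^{-2N}\ge1/2$, every such pair of sets retains an edge. Now run depth-first search on the kept edges until the finished and unvisited sets have equal size, as in [2]. No kept edge leads from the first set to the second, so both are smaller than $N/4$, and the stack contains a path of $\ell$ edges. The expected number of surviving paths is thus at least $1/2$, which gives the count.

Put $\eta=10^{-8}$ and cut the program into *windows* of $\lfloor\eta^2dN\rfloor$ steps. Let $F$ be the adjacency matrix of the core edges relaxed in one window. At most $2\eta N$ vertices have indegree or outdegree above $\eta d$ in $F$. The submatrix on these vertices has spectral norm at most $\lambda+2\eta d$. The rest of $F$ splits into a matrix with row sums at most $\eta d$ and one with column sums at most $\eta d$, each of norm at most $\sqrt\eta\,d$. Hence $\|F\|\le d/1000$.

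There are at most $4^\ell$ ways to assign $\ell$ edges, in order, to $\ell$ given consecutive windows. Each assignment admits at most $\mathbf 1^{T}F_1\cdots F_\ell\mathbf 1\le N(d/1000)^\ell$ walks. So the interior of $W$ occurs within these windows with probability at most $2N(0.256)^\ell$.

For a program of polynomial length, a union bound shows that with probability $1-o(1)$ every occurrence spans at least $\ell-1$ complete windows. The tour requires $k'-1$ successive occurrences. Averaging over the program's random choices gives the following theorem.

**THEOREM 2.** *For all large $n$, all $n\le m\le n^2$ and all $2\le k\le n$, there is a skeleton on which every randomized relaxation program has length $\Omega(kmn)$.*

## 4. The Effect of a Single Step

A general program defeats the preceding skeleton by computing $D[w_0,w_h]$ once and reusing it. We now determine what such reuse can accomplish.

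For positions $p<q$ on the tour, call the segment $[p,q]$ *known* if it lies within one link, or if a single table entry is violated by all of $x^p,\dots,x^{q-1}$. Known segments stay known, and their subsegments are known. By Lemma 1, initially only segments within links are known, and a program that solves the instance ends with $[0,M]$ known.

**LEMMA 3.** *Suppose that the step $(i,u,j)$ makes some segment newly known. Then there are positions $p<c<q$ with $(v_p,v_c,v_q)=(i,u,j)$ such that*

1. *$[p,c]$ and $[c,q]$ were known before the step;*
2. *$[p,q]$ is known after it and contains every newly known segment;*
3. *at least one of $i,j$ is integer, and if two of the three vertices are real, their positions lie in the same link.*

*Proof.* Let $R$ be the set of $t$ for which $x^t$ violates the new entry $D[i,j]$. Define $R_1$ and $R_2$ likewise for the old entries $D[i,u]$ and $D[u,j]$. The entry $D[i,j]$ has decreased, so soundness gives $R\subseteq R_1\cup R_2$. If $i$ and $j$ were both real, Lemma 1(2) would confine each run of consecutive elements of $R$ to a link, and nothing would be new.

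The vector $x^M$ obeys all entries. The vector $x^0$ obeys all entries outside row $0$, because it satisfies every edge and $D[v,0]$ stays infinite for $v\ne0$.

Suppose that $i$ is integer, and let $p$ be its unique position. For $v\ne i$, the difference $x^t_v-x^t_i$ is nonincreasing on $t<p$ and on $t\ge p$. By the preceding paragraph, the set of $t$ violating $D[i,v]$ is therefore empty or has the form $\{p,\dots,t'-1\}$ with $v_{t'}=v$.

Thus $R=\{p,\dots,q-1\}$ with $v_q=j$. Neither $R_1$ nor $R_2$ contains $R$, since something is new. Hence $R_1=\{p,\dots,c-1\}$ with $p<c<q$ and $v_c=u$, and $R_2\supseteq\{c,\dots,q-1\}$. If $u$ and $j$ are real, Lemma 1(2) shows that all of $v_c,\dots,v_q$ are real, so they lie in one link.

If instead $j$ is integer, with position $q$, then $x^t_j-x^t_v$ is nondecreasing on $t<q$ and on $t\ge q$. The violating sets in column $j$ are empty or have the form $\{t',\dots,q-1\}$ with $v_{t'}=v$, and the argument is symmetric. □

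We call such a step a *merge* at $(p,c,q)$.

## 5. A Lower Bound for All Oblivious Programs

This section hides the ends of $W$ as well as its interior. The idea is that walking along $W$ costs about $hm$ steps, while guessing two distant vertices on it costs about $(n/h)^2$ steps. These costs balance at $(mn)^{2/3}$. The work lies in showing that one of them must be paid $\Omega(k)$ times, although the program may grow many segments at once and from both ends.

### The Random Instance

Let $N=2^\nu$ lie in $(n/24,n/12]$, and let $d=2^\delta$ be the largest power of two not exceeding $\min(N,m/(2N))$. Assume that $(mn)^{1/3}\le k\le n$. Until the last paragraph before Theorem 8, replace $k$ by the largest power of two $2^\kappa$ not exceeding $\min(k,N/\nu)$. This reduces it by a factor $O(\nu)$.

The skeleton has three parts.

* The *core* has the $\nu$-bit strings as real vertices. An edge deletes the first $\delta$ bits of a string and appends any $\delta$ bits. Loops are omitted.
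* The *input butterfly* has layers $0,\dots,\kappa$, each a copy of the $\kappa$-bit strings. Layer $0$ is $V_I$ and the other layers are real. Edges lead from layer $l-1$ to layer $l$ between strings that agree outside bit $l$. Each string in layer $\kappa$ has an edge to every core string of which it is a prefix.
* The *output butterfly* is a copy of the input butterfly, including the edges to the core, with all directions reversed. The two butterflies share layer $0$.

There are at most $4N\le n$ vertices and at most $Nd+6N\le m$ edges. Set

$$r=\lceil\nu^3(N/d)^{1/3}\rceil,\qquad h=3r\nu,\qquad \rho=\max\{1/k,\ (h+1)/N\}.$$

Draw $\nu+h\delta$ random bits, and let $w_\theta$ consist of the $\nu$ bits starting at offset $\theta\delta$. Vertices whose indices differ by at least $\nu$ use disjoint bits. For $\theta\ne\theta'$, the pair $(w_\theta,w_{\theta'})$ takes any given value with probability at most $1/(Nd)$, and $w_\theta=w_{\theta'}$ has probability $1/N$. Since $h^2=o(N)$, the walk $W$ is simple with probability $1-o(1)$.

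The unique butterfly paths to $w_0$ and from $w_h$ form the trees $A$ and $B$. Choose the ordering $z_1,\dots,z_k$ uniformly and independently of $W$. We call $z_b$ the *label* at $b$. When $W$ is simple, these choices define a chain instance.

Fix a deterministic program of $S\le\gamma k/\rho^2$ steps, where $\gamma>0$ is a sufficiently small absolute constant. We show that it solves this instance with probability at most $1/4+o(1)$.

### Closing Blocks

Give each position of the tour a *height*. The origin has height $0$. In link $b\ge1$, the input butterfly vertices (including $z_b$) have height $bh$, the vertex $w_\theta$ has height $bh+\theta$, and the output butterfly vertices have height $(b+1)h$.

Let $K=\lfloor k/5\rfloor$. For $1\le\beta\le K$, *block $\beta$* is the segment from $z_{5\beta-4}$ to $z_{5\beta}$. It has five labels and four links. Its first two links form one *half*, and its last two form the other.

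All blocks start *open*. The *neighbors* of an open block are the nearest open blocks on its two sides. Its *territory* extends from the start of its left neighbor to the end of its right neighbor, or to the end of the tour on a side with no neighbor. Each position lies in at most three territories.

At a merge $(p,c,q)$ we select at most one open block, by the following rules.

1. Suppose that an open block contains $c$ and at least one of $p,q$, and that the height of $c$ differs by at least $\nu$ from the heights of both $p$ and $q$. Select that block and say that it is *hit*.
2. Otherwise, if $[p,q]$ contains a half of an open block, select the leftmost such block and say that it is *overrun*.

A selected block is closed together with its neighbors. When we speak of open blocks or territories at a step, we mean those just before it.

**LEMMA 4.** *Between steps, no known segment contains a half of an open block. The segment $[p,q]$ of a merge contains no open block, and it lies in the territory of each open block that it meets.*

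*Proof.* The first statement holds initially. Assume it before a merge. If $[p,q]$ contained an open block, then $[p,c]$ or $[c,q]$ would contain one of its halves. This proves the second statement. It also shows that $[p,q]$ meets at most two open blocks, which are then neighbors. If it contains a half of either, one of them is selected and both are closed. □

A successful program therefore closes every block and causes at least $K/3$ selections. We bound the two kinds of selection separately.

### Few Blocks Are Overrun

For $1\le l\le r$, let $\theta_l=(3l-2)\nu$ and $J_l=\{\theta:|\theta-\theta_l|<\nu\}$. An *$l$-pair* is a pair $(w_\theta,w_{\theta'})$ with $\theta<\theta'$ in $J_l$. A list of steps *crosses* $W$ if it contains

* steps $\tau_1<\dots<\tau_r$ such that the last two vertices of each $\tau_l$ form an $l$-pair, or
* steps $\tau_1>\dots>\tau_r$ such that the first two vertices of each $\tau_l$ form an $l$-pair.

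Let $\Sigma_\beta$ list the steps at which $\beta$ is open and which have exactly one integer end, that end lying in the current territory of $\beta$.

**LEMMA 5.** *If $\beta$ is overrun, then $\Sigma_\beta$ crosses $W$.*

*Proof.* Let $Q$ be a half of $\beta$ that becomes known when $\beta$ is overrun. We shrink $Q$ while moving backward in time.

As long as $Q$ is not within a link, consider the merge $(p,c,q)$ at which $Q$ first became known. Then $c$ is strictly inside $Q$. By Lemma 4, $p$ or $q$ lies in $\beta$. This merge did not hit $\beta$, so the height rises by less than $\nu$ along $[c,q]$ or along $[p,c]$. In the first case replace $Q$ by $Q\cap[p,c]$, and otherwise by $Q\cap[c,q]$. The new $Q$ was known strictly earlier.

When this process stops, a whole link has been removed from one end of $Q$. Suppose it is the right end. The edge $(w_{\theta_l},w_{\theta_l+1})$ of that link was removed at a merge $\tau_l$ for which $[c,q]$ contains the edge and rises by less than $\nu$. Thus $(v_c,v_q)$ is an $l$-pair. The sets $J_l$ are disjoint and edges further right were removed first, so $\tau_1<\dots<\tau_r$.

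By Lemma 3, the vertex $v_p$ of each $\tau_l$ is integer, and by Lemma 4 it lies in the territory of $\beta$. So these steps belong to $\Sigma_\beta$. Removal from the left end gives the other kind of crossing. □

**LEMMA 6.** *With probability $1-o(1)$, the walk $W$ is simple and at most $K/(10\nu)$ blocks are overrun.*

*Proof.* A fixed pair of vertices is an $l$-pair with probability at most $2\nu^2/(Nd)$, and different $l$ involve disjoint random bits. Put $T=rNd/(12\nu^2)$. A fixed list of at most $T$ steps crosses $W$ with probability at most

$$2\left(\frac{eT}{r}\cdot\frac{2\nu^2}{Nd}\right)^r\le2^{1-r}.$$

The lists $\Sigma_\beta$ depend on $W$, so we need a union bound over their possible values. Fix the ordering of $V_I$. Call a block *stable* if its territory changes at most $40\nu$ times while it is open. The list of a stable block is determined by at most $40\nu+1$ time intervals and the territory during each. Since $S\le N^3$, it belongs to a family of $2^{O(\nu^2)}$ lists that does not depend on $W$. As $r\ge\nu^3$, with probability $1-o(1)$ no list in this family of length at most $T$ crosses $W$.

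In that event, Lemma 5 gives $|\Sigma_\beta|>T$ for every stable overrun block. Each step belongs to at most three lists, so there are at most $3S/T$ such blocks. We have $S\le kN^2/h^2\le kN^{4/3}d^{2/3}/\nu^8$ and $T\ge\nu N^{4/3}d^{2/3}/12$. Hence $3S/T\le K/(20\nu)$ for large $n$.

Each selection changes the territories of at most two blocks that remain open, and there are at most $K$ selections. So at most $K/(20\nu)$ blocks are unstable. □

### Few Blocks Are Hit

Fix a simple $W$. For a butterfly vertex $v$, let $Z(v)$ be the set of $z\in V_I$ whose path in $A$ or $B$ contains $v$, and put $f(v)=|Z(v)|/k$. If $v$ occurs on the tour at height $bh$, then $z_b\in Z(v)$. For a core vertex, let $f(v)$ be $1$ if $v$ is on $W$ and $0$ otherwise. Put $f(0)=1/k$, so that $f=1/k$ on all integer vertices.

Give $w_\theta$ the *level* $\theta$. Give real vertices of the input butterfly level $0$, and those of the output butterfly level $h$. A step $\tau=(i,u,j)$ is *eligible* if it has an integer end and, in case two of its three vertices are real, these have levels that differ by at least $\nu$. By Lemma 3, only eligible steps can hit a block. Define

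$$\varphi(\tau)=k\,f(i)f(u)f(j)$$

for eligible steps. Put $\varphi(\tau)=0$ for the other steps, and for all steps when $W$ is not simple. Let $\Phi$ be the sum of $\varphi(\tau)$ over the program. It depends on $W$ alone.

We claim that $\mathbf E\,\Phi\le S\rho^2$. For real $v$, write $f(v)=\sum_\theta f_\theta(v)$, where $f_\theta(v)$ is the contribution from level $\theta$ and depends only on $w_\theta$. For a core vertex, $f_\theta(v)$ is the indicator of $w_\theta=v$. For a vertex in butterfly layer $l$, the only term equals $2^l/k$ with probability $2^{-l}$ and is zero otherwise. In both cases $\sum_\theta\mathbf E f_\theta(v)\le\rho$.

In $\varphi(\tau)$, an integer end cancels the factor $k$. If another of the three vertices is integer, then $\mathbf E\,\varphi(\tau)\le\rho/k\le\rho^2$. Otherwise the remaining vertices $v,v'$ are real, and

$$\varphi(\tau)\le\sum_{|\theta-\theta'|\ge\nu}f_\theta(v)f_{\theta'}(v').$$

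The two factors in each term are independent, so again $\mathbf E\,\varphi(\tau)\le\rho^2$. This proves the claim.

**LEMMA 7.** *Let $s=\lfloor K/6\rfloor$, and fix a simple $W$ with $\Phi\le10^{-6}s$. Over the random ordering, the probability is at most $2^{-s}$ that there are at least $s$ selections and at most $s/\nu$ of the first $s$ are overruns.*

*Proof.* Fix a set of at most $K/2$ closed blocks. Condition on their labels and on the labels $z_b$ with $b>5K$. The other labels are in uniformly random order, and for large $n$ there are at least $k/3+2$ of them.

For an eligible step $\tau=(i,u,j)$ and an open block $\beta$, let $\mathcal F(\tau,\beta)$ be the event that the territory of $\beta$ contains positions $p<c<q$ that carry $i,u,j$ and satisfy the conditions of rule 1 for $\beta$. This event is necessary for a hit, but its definition does not refer to the execution of the program. It is determined once the labels of $\beta$ and its neighbors are also revealed. We claim that

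$$\sum_{\beta\text{ open}}\Pr[\mathcal F(\tau,\beta)]\le1350\,\varphi(\tau).\tag{1}$$

Consider the case $c,q\in\beta$. Those of $p,c,q$ that lie in the butterflies have different heights, so they constrain different labels. If $u$ is a butterfly vertex, one of the five labels of $\beta$ must be in $Z(u)$. Even given two other labels, each choice has probability at most $3f(u)$. Thus $u$ contributes a factor of at most $15f(u)$. The same bound holds for a core vertex, where $f(u)\in\{0,1\}$. Likewise $j$ contributes at most $15f(j)$.

It remains to sum over $\beta$. If $i$ is a butterfly vertex, some label $z_b\in Z(i)$ lies in the territory of $\beta$. Each $b$ allows at most three blocks, and $\sum_b\Pr[z_b\in Z(i)]=kf(i)$. If $i$ is the origin, at most $3=3kf(i)$ blocks are possible. If $i$ is a core vertex, at most $Kf(i)$ are possible. This case therefore contributes at most $3\cdot15^2\varphi(\tau)$. The case $p,c\in\beta$ is symmetric, and (1) follows.

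Now specify which of the first $s$ selections are hits, in one of at most $2^s$ ways. Say there are $\alpha\ge s-s/\nu\ge s/2$ hits, and specify their steps $\tau_1<\dots<\tau_\alpha$. Any proposed sequence of selected blocks determines the closed set before each selection, and that set has at most $3s\le K/2$ blocks.

Sum, over all such sequences, the probability that all the corresponding events $\mathcal F$ hold. Each event is determined by the labels of the blocks closed up to and including its own selection. We may therefore sum from the last selection to the first, using (1) for a hit and the factor $K$ for an overrun. The result is at most

$$K^{s-\alpha}\prod_{l=1}^{\alpha}1350\,\varphi(\tau_l),$$

and $K^{s-\alpha}\le N^{s/\nu}=2^s$. Summed over increasing sequences of steps, the product is at most

$$\frac{(1350\,\Phi)^\alpha}{\alpha!}\le\left(\frac{1350\,e\,\Phi}{\alpha}\right)^{\alpha}\le100^{-s/2}.$$

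The total probability is at most $4^s10^{-s}\le2^{-s}$. □

We can now combine the estimates. For small $\gamma$, Markov's inequality gives $\Phi\le10^{-6}s$ with probability at least $3/4$. A successful program causes at least $s$ selections, and $K/(10\nu)\le s/\nu$ for large $n$. By Lemmas 6 and 7, the program succeeds with probability at most $1/4+o(1)$. By averaging, every distribution on programs of this length succeeds with probability below $1/2$ on some chain instance.

In terms of the original parameters, the reduced number of integer vertices is $\Omega(k/\lg n)$, and $\rho^{-2}=\Omega((mn)^{2/3}/\lg^8n)$. This completes the proof of the main result.

**THEOREM 8.** *For all large $n$, all $n\le m\le n^2$ and all $(mn)^{1/3}\le k\le n$, there is a skeleton on which every randomized oblivious program has length*

$$\Omega\!\left(\frac{k\,(mn)^{2/3}}{\lg^9n}\right).$$

*This holds even if the program need only handle weights of $O(\lg n)$ bits. In particular, some skeletons with $O(n)$ edges require $\Omega(n^{7/3}/\lg^9n)$ steps.*

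## 6. A Program That Nearly Attains the Bound

The two ways of passing along $W$ can be combined into an algorithm. We relax edges until a randomly sampled *hub* is reached, jump to another hub, and relax edges again. Sampling of this kind is due to Ullman and Yannakakis [13].

Let $g=\lceil(n^2\ln^2n/m)^{1/3}\rceil$. A *pass in row $u$* consists of the steps $(u,i,j)$ for all $(i,j)\in E$.

**ALGORITHM H** *(Relaxation with hubs).*

```
H1. H ← a set of ⌈4(n/g) ln n⌉ vertices drawn independently from V;
H2. foreach u ∈ H do make g passes in row u;
H3. foreach u ∈ H do foreach (i,j) ∈ H × H do step (i,u,j);
H4. repeat k + 1 times
H5.     make g passes in row 0;
H6.     foreach (i,j) ∈ H × H do step (0,i,j);
H7.     make g passes in row 0;
```

Since $|H|=O((mn\lg n)^{1/3})$, lines H2–H3 take $O(mn\lg n)$ steps. Each *stage* H5–H7 takes $O((mn\lg n)^{2/3})$ steps.

Consider a satisfiable instance. It has no negative cycle, so we may fix a simple shortest path, of weight $\operatorname{dist}(i,j)$, for each pair joined by a path. Call $H$ *good* if it meets every run of $g$ consecutive vertices on these paths. There are at most $n^3$ runs, each missed with probability at most $n^{-4}$. So $H$ is good with probability at least $1-1/n$.

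Suppose that $H$ is good. Consecutive hubs on a chosen path are at most $g$ edges apart. After H3, therefore, the entry from its first hub to its last is at most the weight of the subpath between them. Lines H5 and H7 cover the two remaining pieces, and H5 covers a path with no hub. Consequently a stage makes $D[0,j]$ at most the previous value of $D[0,i]+\operatorname{dist}(i,j)$, for all $i,j\in V$.

Put $\operatorname{dist}(0,j)=\min_{i\in V}\operatorname{dist}(i,j)$. Give the graph on $V_I\cup\{0\}$ the edge weights $\lfloor\operatorname{dist}(i,j)\rfloor$, as in Algorithm U of [9]. Satisfiability excludes negative cycles in this graph. Let $y_i$ be the distance in it from $0$ to $i$. The formula

$$y_j=\min_{i\in V_I\cup\{0\}}\bigl(y_i+\operatorname{dist}(i,j)\bigr)$$

agrees with these values on $V_I$ and extends them to a nonpositive solution on $V$.

After $k$ stages, $D[0,i]\le y_i$ for integer $i$, and after one more stage this holds for all vertices. Soundness gives the reverse inequality. We have thus established the following theorem.

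**THEOREM 9.** *Algorithm H is a randomized oblivious program of length $O(mn\lg n+k(mn\lg n)^{2/3})$. It solves each satisfiable instance of Problem MI with probability at least $1-1/n$.*

## 7. Extensions and Conclusions

### Deterministic Programs

Suppose that $m=O(n)$ and that the weights come from a fixed set of $n^{O(1)}$ values, as they do in Theorem 8. Then a deterministic program of $O(n^{7/3}\lg^2n)$ steps exists for every skeleton. In this setting the exponent $7/3$ is tight without randomization. The argument has two parts, and we do not claim an efficient construction.

First we replace H2–H3 by a program that achieves $D[i,j]\le\operatorname{dist}(i,j)$ for all pairs. Put $g'=\lceil n^{1/3}\rceil$. For each pair $(i,j)$, draw a set $U_{ij}$ of $\lceil12n\ln n/g'^2\rceil$ independent random vertices. Consider a simple path of $\ell\ge6g'$ edges, and the $g'^2$ sets $U_{ij}$ with $i$ among its first $g'$ vertices and $j$ among its last $g'$. At least $\ell/3$ vertices have positions in $[\ell/4,3\ell/4]$, and the sets miss them all with probability at most $n^{-4\ell}$. There are at most $n^{\ell+1}$ paths of each length $\ell$, so some choice of the sets works for all these paths.

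A *phase* performs the steps $(i,u,j)$ for all pairs $(i,j)$ and all $u\in U_{ij}$. It then makes $6g'$ passes in every row, and $g'$ analogous passes in every column. After one phase, the weight of each simple path of at most $6g'$ edges bounds the entry for its ends. If this is true up to $L\ge6g'$ edges, another phase makes it true up to $4L/3$ edges. Hence $O(\lg n)$ phases of $O(n^{7/3}\lg n)$ steps suffice.

Next we run $Y\ge2(k+1)$ stages, each with an independent hub set. For fixed weights, fewer than $k+1$ of the sets are good with probability at most $2^Yn^{-Y/2}$. Stages with other hub sets do no harm, because steps are sound and never raise an entry. There are only $n^{O(n)}$ weight assignments, so for some $Y=O(n)$ one sequence of hub sets serves them all.

### Remaining Questions

For arbitrary real weights on sparse skeletons, our results leave the deterministic exponent between $7/3$ and the exponent $3$ of Algorithm U. Leiserson and Saxe also treat several classes of unknowns whose periods divide one another. Theorem 8 applies to two classes, and we do not know the exact oblivious exponent as further classes are added.

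## References

1. S. Atalig, A. Hickerson, A. Srivastav, T. Zheng, and M. Chrobak, Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths, *in* Proceedings of ISAAC, 2024.
2. I. Ben-Eliezer, M. Krivelevich, and B. Sudakov, The size Ramsey number of a directed path, *J. Combin. Theory Ser. B* **102** (2012), 743–755.
3. D. Eppstein, Lower bounds for non-adaptive shortest path relaxation, *in* Proceedings of WADS, 2023.
4. J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195**, No. 910 (2008).
5. S. Frisk, S. Im, P. Koutris, B. Moseley, H. Ngo, K. Pruhs, and H. Zhao, Optimal convergence of iterative methods for Datalog°, arXiv:2610.04062, 2026.
6. I. M. Hair, G. Z. Li, J. Li, and J. Zhang, Bellman-Ford in almost-linear time, arXiv:2607.19346, 2026.
7. A. Haken, The intractability of resolution, *Theoret. Comput. Sci.* **39** (1985), 297–308.
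8. J. Hu and L. Kozma, Non-adaptive Bellman-Ford: Yen's improvement is optimal, arXiv preprint, 2024.
9. C. E. Leiserson and J. B. Saxe, A mixed-integer linear programming problem which is efficiently solvable, *J. Algorithms* **9** (1988), 114–128.
10. M. Nakamori, A note on the optimality of some all-shortest-path algorithms, *J. Oper. Res. Soc. Japan* **15** (1972).
11. A. Pitchanathan, A. Cohen, O. Zinenko, and T. Grosser, Strided difference bound matrices, arXiv:2405.11244, 2024.
12. L. Roditty and U. Zwick, On dynamic shortest paths problems, *Algorithmica* **61** (2011), 389–401.
13. J. D. Ullman and M. Yannakakis, High-probability parallel transitive-closure algorithms, *SIAM J. Comput.* **20** (1991), 100–125.
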